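\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lcl}{L_{\mathrm{cl}}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\tnorm}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\tsig}{\widetilde{\sigma}}

\title{A Sharp Dimension Threshold for Benign Overfitting\\ in ReLU Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kornowski, Yehudai and Shamir proved that KKT points of the max-margin problem for 2-layer ReLU networks overfit benignly on $m$ noisy samples from a high-dimensional sphere. Their theorems need a small noise level and either a near-optimal margin with dimension $d\gtrsim m^2$, or $d\gtrsim m^4n^4$, where $n$ is the width. We show that $d\gtrsim m^{4/3}\log^4m$ suffices for every KKT point, every width and every noise level $p<\frac12$, with trained or fixed output weights. The exponent $4/3$ is optimal: below it, for fixed output weights and $p>\frac13$, we construct a KKT point whose clean test error tends to $1$. For a near-optimal margin or a bounded width, $d\gtrsim m$ suffices. In all the positive results we determine the error up to lower order terms in the exponent. It is $\exp\big(-\frac{(1-2p)^2}{8p(1-p)}\cdot\frac dm\big)$, so max-margin networks pass from tempered to benign overfitting as $d/m$ grows.
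\end{abstract}

\section{Introduction}

A predictor that fits noisy labels exactly can still be nearly optimal on new data, a phenomenon known as benign overfitting \citep{bartlett}. \citet{mallinar} distinguished it from \emph{tempered} overfitting, in which the excess error stays positive but the predictor beats guessing, and from \emph{catastrophic} overfitting, in which it does not.

\citet{kys} studied these behaviors for 2-layer ReLU networks in a minimal model: the target is the constant $+1$, and each label is flipped with probability $p$. They analyzed KKT points of the max-margin problem, which describe the limits of gradient flow. In one dimension they proved tempered overfitting. For $m$ inputs drawn from the unit sphere in $\mathbb R^d$ they proved benign overfitting twice. Up to logarithmic factors, their Theorem~4.1 assumes $d\gtrsim m^2$, a small constant $p$ and an approximately optimal margin. Their Theorem~4.3 covers all KKT points of a network with $n$ fixed output weights, and assumes $d\gtrsim m^4n^4$ and $p\lesssim n^{-2}$. They asked whether the assumptions on the margin, width and noise can be relaxed, and what happens when $d$ is sub-quadratic in $m$. This paper addresses both questions.

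\paragraph{Our contributions:}
\begin{itemize}[leftmargin=*]
\item \textbf{Benign overfitting of all KKT points (Theorem~\ref{thm:main}).} If $d\gtrsim m^{4/3}\log^4m$, then every KKT point overfits benignly, for any width and any $p<\frac12$. The output weights may be trained or fixed.
\item \textbf{From tempered to benign in linear dimension (Theorem~\ref{thm:main} and Corollary~\ref{cor:margin}).} For a bounded width or an approximately optimal margin, $d\gtrsim m$ is enough. Our upper and lower bounds on the error have the same leading constant in the exponent. In this range overfitting is tempered when $d/m$ stays bounded and benign when $d/m\to\infty$.
\item \textbf{Catastrophic overfitting below $m^{4/3}$ (Theorem~\ref{thm:bad}).} For fixed output weights, $p\in(\frac13,\frac12)$ and $m^{1+\zeta}\le d\le m^{4/3-\zeta}$, some KKT point misclassifies almost the whole sphere. Hence $4/3$ is the optimal exponent in the first result.
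\end{itemize}

\subsection{Related work}

Benign overfitting of shallow networks has mostly been proved for nearly orthogonal inputs, which requires $d\gtrsim m^2$ for isotropic noise. This includes analyses of gradient descent \citep{fcb,xugu,george} and the analysis of KKT points of leaky ReLU networks by \citet{fvbs}. Apart from \citet{kys}, the closest work is that of \citet{karhadkar}. They reach $d\gtrsim m$ for approximately max-margin \emph{leaky} ReLU networks on a Gaussian mixture with a small fraction of flipped labels, and their error bounds match up to a constant factor in the exponent. Like them, we replace pairwise correlations by singular values. Their argument starts from a bound on the parameter norm. An arbitrary KKT point comes with no such bound, and obtaining a substitute is the main step in our proof. We know of no earlier benign overfitting theorem for all KKT points of a ReLU network in sub-quadratic dimension.

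\citet{vss} showed that KKT points need not maximize the margin, and \citet{kys} gave non-benign KKT points of networks \emph{without} biases. Our counterexample has biases and uses a typical random sample. For the one-dimensional theory, which we do not pursue, see also \citet{joshi} and \citet{drabik}.

Our proofs adapt four standard devices: the block decomposition of compressed sensing \citep{candes}, sample compression \citep{lw}, primal-dual witnesses \citep{wainwright}, and leave-one-out analysis \citep{elkaroui}.

\section{Preliminaries}

\paragraph{Notation.} We write $\norm{\cdot}$ for the Euclidean or spectral norm, $\bone$ for the all-ones vector, and $\sigma(z)=\max\{z,0\}$, applied entrywise to vectors. For a vector $c$ we let $c^{\pm}=\sigma(\pm c)$, and $c_W$ denotes $c$ with the entries outside $W$ set to zero.

\paragraph{Setting.} The inputs $x_1,\dots,x_m$ are independent and uniform on $\mathbb S^{d-1}$. Independently, each label $y_i$ is $-1$ with probability $p$ and $+1$ otherwise. The network and its clean test error are
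\[
N_\theta(x)=\sum_{j=1}^nv_j\sigma(\inner{w_j,x}+b_j),\qquad \Lcl(N_\theta)=\Pr_{x\sim\mathrm{Unif}(\mathbb S^{d-1})}[N_\theta(x)\le0].
\]

\paragraph{Implicit bias.} Once gradient flow on the logistic or exponential loss reaches a small enough loss, it converges in direction to a KKT point of
\begin{equation}\label{eq:margin}
\min\ \tfrac12\norm{\theta}^2\quad\text{s.t.}\quad y_iN_\theta(x_i)\ge1\quad\forall i\in[m]
\end{equation}
\citep{lyuli,jitelgarsky}. With \emph{trained output weights}, $\theta=(v_j,w_j,b_j)_j$. With \emph{fixed output weights}, $v_j\in\{\pm1\}$ is given and $\theta=(w_j,b_j)_j$. Let $z_{ij}=\inner{w_j,x_i}+b_j$. In both cases a KKT point, in the sense of the Clarke subdifferential, is feasible and has multipliers $\lambda_i\ge0$ with
\begin{equation}\label{eq:kkt}
(w_j,b_j)=v_j\sum_{i=1}^m\lambda_iy_i\sigma'_{ij}\,(x_i,1),\qquad \lambda_i\,(y_iN_\theta(x_i)-1)=0 .
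\end{equation}
Here $\sigma'_{ij}$ is $1$ if $z_{ij}>0$, is $0$ if $z_{ij}<0$, and lies in $[0,1]$ if $z_{ij}=0$. For fixed output weights these are all of the KKT conditions. For trained output weights there is a further condition on $v_j$, which we never use.

\section{Benign overfitting in sub-quadratic dimension}

Our main result is stated in terms of
\[
\kappa(p):=\frac{(1-2p)^2}{8p(1-p)} .
\]

\begin{theorem}\label{thm:main}
For every $p_0\in(0,\frac12)$ and $\eta\in(0,1)$ there is $C=C(p_0,\eta)$ such that the following holds. Let $p\in[0,p_0]$, $\delta\in(0,\frac12)$, $m\ge C\log(1/\delta)$ and $d\ge Cm$. With probability at least $1-\delta$, every KKT point $\theta$ of Problem~\eqref{eq:margin}, of any width $n$ and with trained or fixed output weights, for which at least one of the conditions
\[
\text{\emph{(a)}}\ \ d\ge Cm^{4/3}\log^4(m/\delta),\qquad \text{\emph{(b)}}\ \ n\le\frac{d}{Cm},\qquad \text{\emph{(c)}}\ \ \sum_j|v_j|\norm{w_j}\le\frac{\sqrt d}{C}
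\]
holds, satisfies
\[
\Lcl(N_\theta)\le\exp\Big(-(1-\eta)\kappa(p_0)\frac dm\Big).
\]
If $p=p_0$, it also satisfies $\Lcl(N_\theta)\ge\exp\big(-(1+\eta)\kappa(p)\frac dm\big)$.
\end{theorem}

Condition (a) places no restriction on the KKT point. Compared with Theorem~4.3 of \citet{kys}, the factor $m^4n^4$ becomes $m^{4/3}$, or $mn$ by (b), and $p\lesssim n^{-2}$ becomes $p<\frac12$. The hypothesis of their Theorem~4.1 gives $\norm\theta^2=O(\sqrt m)$ by their Lemma~B.3. It therefore falls under (c) as soon as $d\gtrsim m$.

\begin{corollary}\label{cor:margin}
Fix $p\in(0,\frac12)$ and $M\ge1$. There is $C'$ such that for $d\ge C'm$, with probability tending to $1$ as $m\to\infty$, the following holds for trained output weights and any width $n\ge2$. Every KKT point with $\norm{\theta}^2\le M\norm{\theta^*}^2$, where $\theta^*$ solves Problem~\eqref{eq:margin}, has
\[
e^{-2\kappa(p)d/m}\le\Lcl(N_\theta)\le e^{-\kappa(p)d/(2m)}\le\tfrac14 .
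\]
\end{corollary}

\begin{proof}
With probability tending to $1$, the Gram matrix of the inputs has eigenvalues at least $\frac12$ (Lemma~\ref{lem:facts}). The indicator of each class is then interpolated by a linear function of norm at most $\sqrt{2m}$. These give a feasible network with two neurons, and balancing its layers shows $\norm{\theta^*}^2\le6\sqrt m$. Hence $\sum_j|v_j|\norm{w_j}\le\frac12\norm\theta^2\le3M\sqrt m$, and (c) applies with $\eta=\frac12$.
\end{proof}

Thus, for $d\ge C'm$, these networks overfit benignly if and only if $d/m\to\infty$. For bounded $d/m$ their error stays away from both $0$ and $\frac12$.

We sketch the proof of Theorem~\ref{thm:main}, which is given in Appendix~\ref{app:main}. Stationarity writes each neuron as a combination of the samples, with a coefficient vector $c_j\in\mathbb R^m$. Let $r_i=\sum_j|c_{ij}|$ and $\mu=N_\theta(0)$. If $A=\sum_j\norm{c_j}$ is small compared with $\sqrt d$, then $N_\theta(x_i)\approx\mu+y_ir_i$, so the margin constraints give $r_i\approx1-y_i\mu$. Stationarity of the biases gives $\sum_iy_ir_i\approx0$, which forces $\mu\approx1-2p$. The network is about $\norm r$-Lipschitz, with $\norm r^2\approx4p(1-p)m$, and this yields the rate $\kappa(p)$.

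The difficulty is to bound $A$ under (a), since there could be many neurons, each concentrated on a few samples. Such a neuron must be active on many samples of the opposite label in order to balance its bias. A short list of these neurons with nearly disjoint supports is then jointly active on all but $\widetilde O(m^2/d)$ samples. We deduce that all concentrated neurons put a noticeable part of their weight on a common set of this size. The margin constraints on that set bound their contribution to $A$ by $\widetilde O(m^2/d)$, which is below $\sqrt d$ when $d\gg m^{4/3}$.

\section{Catastrophic overfitting below the threshold}

The exponent in condition (a) cannot be lowered.

\begin{theorem}\label{thm:bad}
For every $p\in(\frac13,\frac12)$ and $\zeta>0$ there is $C$ such that the following holds. Let $m\ge C$ and $m^{1+\zeta}\le d\le m^{4/3-\zeta}$, and fix output weights $v_j\in\{\pm1\}$ with at least $C\sqrt d$ of each sign. With probability at least $1-1/m$, Problem~\eqref{eq:margin} has a KKT point with $\Lcl(N_\theta)\ge1-1/m$.
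\end{theorem}

This is the architecture of Theorem~4.3 of \citet{kys}. The KKT point we construct has $\sum_j|v_j|\norm{w_j}=O(\sqrt d)$, so condition (c) is also optimal up to a constant factor.

The proof appears in Appendix~\ref{app:bad}. The positive neurons compute an almost constant function. There are $K\asymp\sqrt d$ negative neurons, each close to one negative sample, which we call its anchor. Each outputs about $d^{-1/2}$ on a test point, so together they can outweigh the constant. Stationarity requires each of them to be inactive on the other anchors. We arrange this by choosing which samples lie on its kink. These choices can lower $K$ preactivations by about $m/(d\sqrt K)$ each, which beats the random fluctuation $d^{-1/2}$ exactly when $d\ll m^{4/3}$. The samples on the kink also enter the bias equation without changing the output. For $p>\frac13$ this is enough to reverse the sign of the prediction.

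\section{Discussion}

For fixed output weights, $m^{4/3}$ is, up to a factor $m^{o(1)}$, the dimension above which the KKT conditions guarantee benign overfitting at all noise levels. For max-margin networks the transition occurs already on the scale $d\asymp m$.

Theorem~\ref{thm:bad} needs fixed output weights and $p>\frac13$. For trained output weights, or for smaller noise, we know only that the threshold for all KKT points is at least of order $m$ and at most $m^{4/3}\log^4m$. We also do not claim that gradient flow from a random initialization reaches the bad KKT point. Finally, our results say nothing about $d<Cm$ or about non-constant targets.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $X$ be the matrix with rows $x_i$, let $G=XX^\top$, and let $E=G-I$, which has zero diagonal. We use three standard facts.

\begin{lemma}[\citealp{ball}; \citealp{ms}; \citealp{vershynin}, Theorem 5.58]\label{lem:facts}
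Let $x$ be uniform on $\mathbb S^{d-1}$ and $t>0$.
\begin{enumerate}[label=(\roman*),nosep]
\item $\Pr[|\inner{u,x}|\ge t]\le2e^{-dt^2/2}$ for every unit vector $u$.
\item If $f$ is $L$-Lipschitz, then $\Pr[f(x)\le\mathrm{median}(f)-t]\le e^{-(d-2)t^2/(2L^2)}$.
\item For a fixed $S\subset[m]$ with $|S|+t\le d$, we have $\norm{E_{S,S}}\lesssim\sqrt{(|S|+t)/d}$ with probability at least $1-2e^{-t}$.
\end{enumerate}
\end{lemma}

Let $\gamma>0$ be small in terms of $p_0$ and $\eta$, and let $C$ be large in terms of $\gamma$. Put $\bar y=\frac1m\sum_iy_i$. By (iii) and Hoeffding's inequality, with probability at least $1-\delta/2$,
\[
\norm E\le\varepsilon:=C_0\sqrt{m/d}\le\gamma,\qquad|\bar y-(1-2p)|\le\gamma ,
\]
where $C_0\ge1$ is an absolute constant. We assume this from now on, together with $m\ge1/\gamma$.

\subsection{Consequences of the KKT conditions}

Let $a_j=v_j^2$. Multiplying $(w_j,b_j)$ by $|v_j|$ and replacing $v_j$ by its sign does not change the function $N=N_\theta$. After this rescaling, \eqref{eq:kkt} reads
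\[
w_j=X^\top c_j,\qquad b_j=\inner{\bone,c_j},\qquad c_{ij}=v_jy_ia_j\lambda_i\sigma'_{ij}.
\]
We discard the neurons with $c_j=0$. The vector of preactivations of neuron $j$ is $z_j=c_j+h_j$, where $h_j=b_j\bone+e_j$ and $e_j=Ec_j$. Note that $c_{ij}\ne0$ implies $z_{ij}\ge0$. Considering the sign of $z_{ij}$ gives
\begin{align}
y_i=v_j&:\quad 0\le c_{ij}\le a_j\lambda_i,\ \text{ and }c_{ij}=a_j\lambda_i\text{ if }h_{ij}>0;\label{eq:own}\\
y_i\ne v_j&:\quad c_{ij}=-\min\{a_j\lambda_i,\sigma(h_{ij})\}.\label{eq:opp}
\end{align}

\begin{lemma}\label{lem:neuron}
The vector $f_j:=\sigma(z_j)-\sigma(b_j)\bone-c_j$ satisfies $|f_{ij}|\le|e_{ij}|+\sigma(-b_j)$ and $\norm{f_j}\le2\norm{e_j}$. Moreover, $\sigma(-b_j)\le\norm{e_j}$.
\end{lemma}

\begin{proof}
We drop the index $j$. If $c_i=0$, then $|f_i|=|\sigma(b+e_i)-\sigma(b)|\le|e_i|$. If $c_i\neq0$, then $f_i=h_i-\sigma(b)$, which equals $e_i$ when $b\ge0$. This settles the case $b\ge0$.

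Let $b<0$. If $c_i\ne0$, then $-c_i\le f_i=b+e_i$. Hence $|f_i|\le|e_i|+\min\{|b|,c_i^+\}$ for all $i$. Since $\inner{\bone,c}<0$, we have $c^-\ne0$ and $\norm{c^+}_1\le\norm{c^-}_1$. By \eqref{eq:opp}, $c_i^-\le\sigma(e_i-|b|)$. Therefore $|b|\le\norm e$, and
\[
\sum_i\min\{|b|,c_i^+\}^2\le|b|\,\norm{c^+}_1\le\sum_i|b|\,\sigma(e_i-|b|)\le\tfrac14\norm e^2.\qedhere
\]
\end{proof}

Define
\[
A=\sum_j\norm{c_j},\qquad r_i=\sum_j|c_{ij}|,\qquad\mu=N(0),\qquad R=1+|\mu|,\qquad\Delta=\sum_jv_jf_j .
\]
Since $v_jc_{ij}=y_i|c_{ij}|$, we have $N(x_i)=\mu+y_ir_i+\Delta_i$. The $i$-th constraint holds, and it is tight if $r_i>0$. Also $\inner{y,r}=\sum_jv_jb_j=\mu-\sum_jv_j\sigma(-b_j)$. With Lemma~\ref{lem:neuron} we obtain
\begin{equation}\label{eq:r}
r_i=\sigma(1-y_i\mu-y_i\Delta_i),\qquad\norm\Delta\le2\varepsilon A,\qquad|\inner{y,r}-\mu|\le\varepsilon A .
\end{equation}
In particular, $\norm r\le\sqrt mR+2\varepsilon A$.

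\subsection{The test error when $A$ is small}

\begin{proposition}\label{prop:small}
If $A\le\gamma\sqrt d\,R$, then the conclusions of Theorem~\ref{thm:main} hold.
\end{proposition}

\begin{proof}
Hidden constants in this proof depend only on $p_0$. Let $q=(1-\bar y)/2$ and $\rho_i=\sigma(1-y_i\mu)$. By \eqref{eq:r}, $\norm{r-\rho}=O(\gamma R\sqrt m)$ and
\[
(1-q)\sigma(1-\mu)-q\,\sigma(1+\mu)=\inner{y,\rho}/m=O(\gamma R).
\]
The left side equals $(1-q)R$ for $\mu\le-1$, equals $\bar y-\mu$ for $|\mu|\le1$, and equals $-qR$ for $\mu\ge1$. Hence $\mu\ge1-2p_0-O(\gamma)$ and $R=O(\mu)$. If $p=p_0$, then moreover $\mu=\bar y+O(\gamma)$.

\emph{Upper bound.} Wherever it exists, $\nabla N(x)$ equals $X^\top u$ for some $u$ with $|u_i|\le r_i$. So $N$ is $\sqrt{1+\varepsilon}\norm r$-Lipschitz. Also $\E|N(x)-\mu|\le\sum_j\norm{w_j}/\sqrt d\le2\gamma R$, so the median of $N$ is at least $(1-O(\gamma))\mu$. Now
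\[
\frac{\norm\rho^2}{m\mu^2}=(1-q)\,\sigma(1/\mu-1)^2+q\,(1/\mu+1)^2
\]
is nonincreasing in $\mu>0$ and nondecreasing in $q$. At $(q,\mu)=(p_0,1-2p_0)$ it equals $1/(2\kappa(p_0))$. Lemma~\ref{lem:facts}(ii) therefore gives $\Lcl(N)\le\exp(-(1-O(\gamma))\kappa(p_0)d/m)$.

\emph{Lower bound.} Let $p=p_0$ and $u=X^\top(y-\bar y\bone)/(m+1)$, so that $\norm u^2=(1+O(\gamma))(1-\bar y^2)/m$. For $0\le t\le1/(1-\bar y)$ let $\beta=(\bone-t(y-\bar y\bone))/(m+1)$. Its entries are nonnegative and $O(1/m)$, and they sum to $m/(m+1)$. Writing $o_j$ for any quantity that is $O(\norm{e_j}/\sqrt m)$,
\[
\inner{w_j,-tu}+b_j=\inner{\beta-\tfrac{\bone}{m+1},\,c_j+e_j}+b_j=\inner{\beta,c_j+b_j\bone}+o_j .
\]
We claim that $\sigma(\inner{w_j,-tu}+b_j)=\inner{\beta,c_j+\sigma(b_j)\bone}+o_j$. By Lemma~\ref{lem:neuron}, the right side is $\inner{\beta,\sigma(z_j)}+o_j$, and $\inner{\beta,\sigma(z_j)}\ge0$. This proves the claim for $b_j\ge0$. For $b_j<0$ we have $\inner{\bone,\sigma(z_j)}=b_j+\inner{\bone,f_j}\le2\sqrt m\norm{e_j}$. Thus $\inner{\beta,c_j}=o_j$, and both sides of the claim are $o_j$.

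Summing over $j$, and using $y_i\rho_i+\mu=y_i$,
\[
N(-tu)=\sum_i\beta_i(y_ir_i+\mu)+O(\gamma)=\bar y-t(1-\bar y^2)+O(\gamma).
\]
Let $t_0=\bar y/(1-\bar y^2)$ and $\mathcal I=[t_0+\sqrt\gamma,\,t_0+2\sqrt\gamma]\subset[0,1/(1-\bar y)]$. For $t\in\mathcal I$ we have $N(-tu)\le-\Omega(\sqrt\gamma)$. Write a test point as $x=-tu+x'$ with $x'\perp u$. Given $t$, we have $\E\sum_j|\inner{w_j,x'}|\le2A/\sqrt{d-1}=O(\gamma)$. By Markov's inequality, $\Lcl(N)\ge\frac12\Pr[t\in\mathcal I]$.

The coordinate $\xi=t\norm u$ has density $\Theta(\sqrt d)(1-\xi^2)^{(d-3)/2}$, and $\xi^2\le(1+O(\sqrt\gamma))\,2\kappa(p)/m$ for $t\in\mathcal I$. Therefore
\[
\Lcl(N)\ge\Omega\big(\sqrt{\gamma d/m}\big)\exp\big(-(1+O(\sqrt\gamma))\kappa(p)d/m\big).
\]
The prefactor is at least $1$, because $d/m\ge\gamma^{-2}$.
\end{proof}

Under (c), the hypothesis of Proposition~\ref{prop:small} holds because $\norm{c_j}\le2\norm{w_j}$. Under (b), $\sum_j\norm{c_j}^2\le\norm r^2$ gives $A\le\sqrt n\norm r\le\sqrt{nm}R+2\varepsilon\sqrt nA$. Hence $A\le2\sqrt{nm}R\le\gamma\sqrt dR$. It remains to treat (a).

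\subsection{Bounding $A$ under condition (a)}

Hidden constants may now depend on $\gamma$, but not on $C$. For a large absolute constant $C_1$, set
\[
\tau=C_1\sqrt{\log(m/\delta)},\qquad\vartheta=\frac1{20\tau^2},\qquad t=\frac{4m}{\gamma\sqrt d}.
\]
By taking $C$ large we may assume that $\tau^2\le m$, and that $\varepsilon\tau^2$, $\tau^3/\sqrt d$, $\tau^7t/\sqrt d$ and $\tau^{12}t^2/\sqrt d$ are as small as we wish.

We need two further properties of the sample. Take vectors $\tilde c_j\in[-1,1]^m$ with entries in $(\vartheta/m)\mathbb Z$ and with disjoint nonempty supports of total size $k$. Take thresholds $\beta_j\in[-2\tau,2\tau]\cap\tau^{-1}\mathbb Z$. We call the union of the halfspaces $\{x:\sqrt d\inner{X^\top\tilde c_j,x}>\beta_j\}$, and also its complement, a \emph{region of complexity $k$}.

\begin{lemma}\label{lem:data}
With probability at least $1-\delta/2$, both of the following hold.
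\begin{enumerate}[label=(\roman*),nosep]
\item $|\inner{u',Eu}|\le\frac\tau{\sqrt d}(\norm{u'}_1\norm u+\norm{u'}\norm u_1)$ for all $u,u'\in\mathbb R^m$.
\item For all $k$, each region $\mathcal R$ of complexity $k$ contains at most $2m\Pr_x[x\in\mathcal R]+2k\tau^2$ samples.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Lemma~\ref{lem:facts}(iii) and a union bound, $\norm{E_{S,S}}\lesssim\sqrt{|S|\log(m/\delta)/d}$ for all $S$, with probability at least $1-\delta/4$. Let $k=\lceil\max\{\norm u_1^2/\norm u^2,\norm{u'}_1^2/\norm{u'}^2\}\rceil$. Sort the entries of $u$ by magnitude and split them into blocks of size $k$. The norms of the blocks sum to at most $\norm u+\norm u_1/\sqrt k\le2\norm u$, and the same holds for $u'$. Thus $|\inner{u',Eu}|\le4\norm u\norm{u'}\max_{|S|\le2k}\norm{E_{S,S}}$, which gives (i).

(ii) There are at most $m^{8k}$ choices of the vectors, the thresholds and the side. Fix one, and condition on the $k$ samples in the supports. Then $\mathcal R$ is fixed and the other samples are independent. By Chernoff's bound, more than $2m\Pr_x[x\in\mathcal R]+k\tau^2$ of them lie in $\mathcal R$ with probability at most $e^{-k\tau^2}$. Sum over all choices and all $k$.
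\end{proof}

Apply (i) with $u'=\mathrm{sign}(Eu)\,\sigma(|Eu|-\tau\norm u/\sqrt d)$, taken entrywise. This gives
\begin{equation}\label{eq:excess}
\big\|\sigma\big(|Eu|-\tau\norm u/\sqrt d\big)\big\|\le\tau\norm u_1/\sqrt d\qquad\text{for all }u .
\end{equation}

\begin{lemma}\label{lem:block}
If $b_j<0$, then $|b_j|\le\tau\norm{c_j}/\sqrt d$, and $h_{ij}>0$ for at least $\sqrt d\norm{c_j}_1/(4\tau\norm{c_j})$ indices $i$.
\end{lemma}

\begin{proof}
Let $k$ be the number of such indices, and drop $j$. By \eqref{eq:opp} and \eqref{eq:excess},
\[
\norm c_1\le2\norm{c^-}_1\le2\sum_i\sigma(h_i)\le2k\,\sigma\big(\tau\norm c/\sqrt d-|b|\big)+2\tau\sqrt{m/d}\,\norm c_1 .
\]
The last term is at most $\frac12\norm c_1$, and both claims follow.
\end{proof}

Call neuron $j$ \emph{sparse} if $\norm{c_j}_1\le t\norm{c_j}$. The next proposition is the main step.

\begin{proposition}\label{prop:W}
There is $W\subset[m]$ with $|W|\lesssim\tau^9t^2$ such that $\norm{c_{j,W}}_1\ge\vartheta\norm{c_j}$ for every sparse neuron $j$.
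\end{proposition}

\begin{proof}
We may assume $t\ge1$, since otherwise no neuron is sparse. We split the sparse neurons into four classes, and find a suitable set for each. Fix a sign $v$ and consider the sparse neurons with $v_j=v$. Divide $c_j,b_j,e_j,h_j$ and $a_j$ by $\norm{c_j}$. This preserves \eqref{eq:own} and \eqref{eq:opp}, and now $\norm{c_j}=1$ and $t_j:=\norm{c_j}_1\in[1,t]$.

\paragraph{Neurons with $\norm{c_j^-}^2\ge\frac12$.} Let $k=\lceil64t^2\rceil$. If at most $k$ samples have label $-v$, let $W$ consist of all of them. Otherwise let $W$ consist of the $k$ such samples with the largest multipliers, and let $\lambda_*=\min_{i\in W}\lambda_i$. We drop the index $j$.

By \eqref{eq:opp}, $c_i^-\le\sigma(b)+|e_i|$. Hence $\frac14\le\sum_i\min\{c_i^-,\sigma(b)\}^2\le t\,\sigma(b)$, so $b\ge1/(4t)$. At most $64\varepsilon^2t^2\le k/2$ indices have $|e_i|>b/2$. The other indices in $W$ have $c_i^-\ge\frac12\min\{a\lambda_*,b\}$, and therefore $\min\{a\lambda_*,b\}\le4t/k$. Outside $W$ we have $c_i^-\le\min\{a\lambda_*,b\}+|e_i|$. Thus $\norm{c^-_{W^c}}\le\sqrt{4t^2/k}+\varepsilon\le\frac12$, and $\norm{c_W}_1\ge\norm{c^-_W}\ge\frac12$.

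\paragraph{Neurons with $\norm{c_j^+}^2>\frac12$.} Let $H_j=\{i:|c_{ij}|\ge\vartheta^2/t_j\}$. Then $|H_j|\le t_j^2/\vartheta^2$ and $\norm{c_{j,H_j^c}}\le\vartheta$. Scan these neurons in order of nonincreasing $a_j$, maintaining a list $J$ and the set $H=\bigcup_{j\in J}H_j$. Append $j$ to $J$ if $\norm{c_{j,H}}_1<\vartheta$. Stop as soon as $\sum_{j\in J}t_j\ge C_2\tau^3t$, where $C_2$ is a large constant.

At the end, $\sum_{j\in J}t_j\lesssim\tau^3t$ and $|H|\lesssim\tau^7t^2$, and every scanned neuron has $\norm{c_{j,H}}_1\ge\vartheta$. If all neurons were scanned, take $W=H$. Otherwise we prove below that
\begin{equation}\label{eq:cover}
U:=\{i:h_{ij}\le0\text{ for all }j\in J\}\quad\text{satisfies}\quad|U|\lesssim\tau^9t^2 .
\end{equation}
Let $V=\{i:\max_{j\in J}c_{ij}\ge1/(4t)\}$, so that $|V|\lesssim\tau^3t^2$, and take $W=H\cup U\cup V$. Let $k$ be an unscanned neuron, and let $i\notin W$ have $y_i=v$. Some $j\in J$ has $h_{ij}>0$, so \eqref{eq:own} gives
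\[
c_{ik}\le a_k\lambda_i\le a_j\lambda_i=c_{ij}<1/(4t).
\]
Hence $\norm{c^+_{k,W^c}}^2\le\frac14$ and $\norm{c_{k,W}}_1\ge\frac12$, as required.

\paragraph{Proof of \eqref{eq:cover}.} For $j\in J$, restrict $c_j$ to the part of $H_j$ that was new when $j$ was appended, and round its entries toward zero to multiples of $\vartheta/m$. Call the result $\tilde c_j$, and let $\tilde w_j=X^\top\tilde c_j$. The supports are disjoint, $\norm{c_j-\tilde c_j}\le3\vartheta$, and $\norm{c_j-\tilde c_j}_1\le t_j$. Apply \eqref{eq:excess} to $c_j-\tilde c_j$. We get a set $B_j\supset H_j$ of size $O(\tau^4t_j^2)$ such that
\begin{equation}\label{eq:head}
\sqrt d\,\big|h_{ij}-b_j-\inner{\tilde w_j,x_i}\big|\le1/\tau\qquad\text{for all }i\notin B_j .
\end{equation}

Let $\widetilde W$ have rows $\tilde w_j$. Since the supports are disjoint, $M=\widetilde W\widetilde W^\top$ satisfies $\norm{M-I}\le6\vartheta+\varepsilon\le7\vartheta$. Write a test point as $x=g/\norm g$ with $g$ standard Gaussian. Then $Z=M^{-1/2}\widetilde Wg$ has independent standard normal entries, and each entry of $\widetilde Wg-Z$ is Gaussian with standard deviation at most $7\vartheta$. So, with probability at least $1-m^{-2}$ over $g$,
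\begin{equation}\label{eq:couple}
\big|\sqrt d\inner{\tilde w_j,x}-Z_j\big|\le7\vartheta\tau+2\tau^2/\sqrt d\le1/\tau\qquad\text{for all }j\in J .
\end{equation}

Let $\beta_j$ be $\sigma(-\sqrt d\,b_j)$ rounded up to a multiple of $1/\tau$. By Lemma~\ref{lem:block}, $\beta_j\le\tau+1/\tau$. We claim that
\[
\pi_j:=\Pr[Z_j>\beta_j+3/\tau]\gtrsim t_j/(\tau t).
\]
This is clear if $b_j\ge0$. If $b_j<0$, then Lemma~\ref{lem:block} and \eqref{eq:head} put at least $\sqrt d\,t_j/(4\tau)-|B_j|$ samples in the halfspace $\{x:\sqrt d\inner{\tilde w_j,x}>\beta_j-2/\tau\}$. This halfspace has complexity $O(\tau^4t_j^2)$, and $\tau^6t_j^2$ is negligible compared with $\sqrt d\,t_j/\tau$. By Lemma~\ref{lem:data}(ii), its measure is at least $\sqrt d\,t_j/(16\tau m)$. Then \eqref{eq:couple} gives $\Pr[Z_j>\beta_j-3/\tau]\gtrsim t_j/(\tau t)$. The Gaussian hazard rate at $z$ is at most $1+|z|$, so raising this threshold by $6/\tau$ loses only a constant factor. This proves the claim.

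By the stopping rule, $\sum_{j\in J}\pi_j\ge\log m$. By \eqref{eq:couple} and independence, the region
\[
\mathcal R=\{x:\sqrt d\inner{\tilde w_j,x}\le\beta_j+2/\tau\text{ for all }j\in J\}
\]
has measure at most $e^{-\sum_j\pi_j}+m^{-2}\le2/m$. Its complexity is at most $|H|$, so it contains $O(\tau^9t^2)$ samples. By \eqref{eq:head}, every $i\in U$ has $x_i\in\mathcal R$ or $i\in\bigcup_{j\in J}B_j$. The latter set has size $O(\tau^7t^2)$, which proves \eqref{eq:cover}.
\end{proof}

We can now bound $A$. By \eqref{eq:r}, $\norm r_1\le mR+2C_0mA/\sqrt d$. The neurons that are not sparse contribute at most $\norm r_1/t\le\frac\gamma4\sqrt dR+\frac14A$ to $A$. By Proposition~\ref{prop:W}, the sparse neurons contribute at most $\vartheta^{-1}\sum_{i\in W}r_i$. Using \eqref{eq:r} and Lemmas~\ref{lem:neuron}, \ref{lem:data}(i) and \ref{lem:block},
\begin{align*}
\sum_{i\in W}r_i&\le|W|R+\sum_j\sum_{i\in W}\big(|e_{ij}|+\sigma(-b_j)\big)\\
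&\le|W|R+\frac\tau{\sqrt d}\big(2|W|A+\sqrt{|W|}\,\norm r_1\big)\lesssim\tau^{10}t^2\Big(R+\frac A{\sqrt d}\Big).
\end{align*}
The sparse contribution is thus $O(\tau^{12}t^2/\sqrt d)\cdot(\sqrt dR+A)$, which is at most $\frac\gamma4\sqrt dR+\frac14A$ for large $C$. Altogether $A\le\gamma\sqrt dR$, and Proposition~\ref{prop:small} completes the proof of Theorem~\ref{thm:main}.\qed

\section{Proof of Theorem~\ref{thm:bad}}\label{app:bad}

We keep the notation $X,G,E$ and define all other symbols afresh. Put $s=d^{-1/2}$, $\alpha=m/d$ and $\tau=\log m$. Hidden constants depend on $p$, and $o(\cdot)$ refers to $m\to\infty$, uniformly over all indices and over the allowed range of $d$. An event holds \emph{w.h.p.}\ if it fails with probability $m^{-\omega(1)}$, so we may take union bounds over polynomially many such events.

We fix an activation pattern, solve a convex program for that pattern, and verify that its solution is a KKT point.

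\subsection{Choice of constants}

Let $Z,Y$ be independent standard normal variables and let $\xi=Z-t$. Given constants $t,\ell_+,\ell_-,\omega,y_0$, define
\[
\psi_+(\xi)=\min\{\sigma(\xi),\ell_+\},\qquad\psi_-(\xi,Y)=\ell_-\ind{\xi>-\omega}-\xi\,\ind{\omega-\ell_-\le\xi\le-\omega,\ Y\le y_0},
\]
and let $\rho_+=\E\psi_+$ and $\rho_-=\E[(\xi+\ell_-)\ind{\xi>-\omega}]-\E\sigma(\xi)$.

\begin{lemma}\label{lem:const}
There are positive constants $t,\ell_+,\ell_-,\omega,y_0$ with $\omega<\ell_-/2$ such that
\[
p\,\E\psi_-=(1-p)\E\psi_+,\qquad0<\rho_-<\rho_+,\qquad D:=(1-p)\ell_+-p\ell_->0 .
\]
\end{lemma}

\begin{proof}
Let $q=(1-p)/p\in(1,2)$ and $F(u)=u+\int_0^uxe^xdx$. Since $F(1)=2$, we have $F(u_0)=q$ for some $u_0<1$. For $u$ slightly below $u_0$ we get $qu<F(u)<q$.

First take $\ell_-=u/t$, $\omega=0$ and $y_0=\infty$, and let $t\to\infty$. The density of $\xi$ at $x/t$ is $\varphi(t)e^{-x-x^2/(2t^2)}$, where $\varphi$ is the standard normal density. In units of $\varphi(t)/t^2$, we therefore have $\E\sigma(\xi)\to1$, $\rho_-\to u$ and $\E\psi_-\to F(u)$. So for large $t$, and then for small $\omega>0$ and large finite $y_0$, we have $0<\rho_-<\E\psi_-/q<\E\sigma(\xi)$. By continuity, some $\ell_+$ gives $\rho_+=\E\psi_-/q$. Finally, $q\ell_+\Pr[\xi>0]>q\rho_+=\E\psi_-\ge\ell_-\Pr[\xi>0]$, so $D>0$.
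\end{proof}

Set $\nu=2/(\rho_++\rho_-)$ and $\beta=1+\nu\E\sigma(\xi-\ell_+)$. Since $\E\sigma(\xi)=\rho_++\E\sigma(\xi-\ell_+)$,
\begin{equation}\label{eq:mf}
\beta-\nu\E\sigma(\xi-\ell_+)=1,\qquad\nu\E[(\xi+\ell_-)\ind{\xi>-\omega}]-\beta=1,\qquad\beta-\nu\E\sigma(\xi)=1-\nu\rho_+<0 .
\end{equation}
Also $c_*:=-p\,\E[Y\psi_-]$ is positive, because $\E[Y\ind{Y\le y_0}]<0$.

\subsection{A convex program and its stability}

Condition on the labels; w.h.p.\ a fraction $p+o(1)$ of them are negative. Let $K=\lceil\nu\sqrt d\rceil$, and let $T$ be the first $K$ negative indices, the \emph{anchors}. Let $B=[m]\setminus T$, split by label into $B_+$ and $B_-$. Let $a=\lceil\beta K/(Dms)\rceil$. Then $a\asymp1/\alpha$, $a\to\infty$ and $a=o(K)$.

Apply Gram--Schmidt to $(x_j)_{j\in T}$ to obtain orthonormal vectors $(u_j)_{j\in T}$, and let $\bar u=K^{-1/2}\sum_ju_j$. For $i\in B$ and $j\in T$, put $\xi_{ij}=\sqrt d\inner{x_i,u_j}-t$ and $Y_i=\sqrt d\inner{x_i,\bar u}$. The following hold w.h.p.
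\begin{enumerate}[label=(E\arabic*),leftmargin=*]
\item $\norm E\lesssim\sqrt\alpha$ and $\norm{E_{T,T}}\lesssim\sqrt{K/d}$. In particular, $\norm{(Xv)_B}\lesssim\sqrt\alpha\norm v$ for $v$ in the span of the anchors.
\item For $j\in T$ and $i\ne j$, both $|\inner{x_j,x_i}|$ and $|\inner{u_j,x_i}|$ are at most $\tau s$. For $k\in T$, $\norm{u_k-x_k}\lesssim\tau\sqrt{K/d}$ and $\sum_{j\in T}\inner{u_j,x_k}=1+o(1)$.
\item Consider any of the finitely many functions of $(\xi_{ij},Y_i)$ used below. For each $j$, its averages over $i\in B_+$ and over $i\in B_-$ are within $o(1)$ of its expectation under $(\xi,Y)$. If it depends only on $\xi_{ij}$, the same holds, for each $i$, for its average over $j\in T$.
\end{enumerate}
Here (E1) and (E2) follow from Lemma~\ref{lem:facts}, since $x_k$ is independent of the earlier vectors $u_j$ and orthogonal to the later ones. For (E3), condition on the anchors and write $x_i$ as a normalized Gaussian vector. Up to a uniform error $o(1)$, the variables $\xi_{ij}+t$ are then independent standard normals, and $Y_i$ is a standard normal with correlation $K^{-1/2}$ with each of them. Our functions are piecewise continuous with at most linear growth, so Hoeffding's inequality applies to their upper and lower envelopes.

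For $j\in T$ define
\begin{align*}
L_j&=\{i\in B_-:\xi_{ij}>-\omega\}\cup\{i\in B_+:\xi_{ij}>\ell_++1\},\\
Q_j&=\{i\in B_-:\omega-\ell_-\le\xi_{ij}\le-\omega,\ Y_i\le y_0\}.
\end{align*}
By (E3), $|Q_j|\gtrsim m$, and each $i\in B$ lies in $\Omega(K)$ of the sets $L_j$. Let $\tsig_{ij}(z)$ be $z$ for $i\in L_j$, be $\sigma(z)$ for $i\in B_+\setminus L_j$, and be $0$ for $i\in B_-\setminus L_j$. With $z_{ij}=\inner{w_j,x_i}+b_j$ for $j\in T\cup\{0\}$, consider
\begin{equation}\label{eq:qp}
\begin{aligned}
\min\ \ &\frac a2\norm{(w_0,b_0)}^2+\frac12\sum_{j\in T}\norm{(w_j,b_j)}^2\\
\text{s.t.}\ \ &M_i:=y_i\Big(az_{i0}-\sum_{j\in T}\tsig_{ij}(z_{ij})\Big)\ge1\quad(i\in B),\\
&z_{jj}=1,\quad z_{j0}=0,\quad z_{ij}=0\quad(j\in T,\ i\in Q_j).
\end{aligned}
\end{equation}
Each $M_i$ is concave and piecewise linear. The program is feasible because the inputs are linearly independent almost surely. So it has a unique solution, with multipliers $\lambda_i\ge0$ for $i\in B$ that satisfy complementary slackness. Stationarity gives $(w_j,b_j)=\sum_ic_{ij}(x_i,1)$, where
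\begin{equation}\label{eq:coef}
c_{i0}=y_i\lambda_i\ \ (i\in B),\qquad c_{ij}\in-y_i\lambda_i\,\partial\tsig_{ij}(z_{ij})\ \ (j\in T,\ i\in B\setminus Q_j),\qquad c_{kj}=0\ \ (k\ne j\text{ in }T).
\end{equation}
The other coefficients are unrestricted, and each of them belongs to an equality constraint.

A \emph{perturbed solution} is a tuple $(c,b,z,\lambda)$ with $\lambda\ge0$ that satisfies \eqref{eq:coef}, the equality constraints, $M_i\ge1+\chi_i$ with equality when $\lambda_i>0$, and
\[
z_j=Gc_j+b_j\bone+\eta_j,\qquad\inner{\bone,c_j}=b_j+f_j\qquad(j\in T\cup\{0\}).
\]
The exact solution has $\eta=0$, $f=0$ and $\chi=0$. Define $\tnorm c=\max\{\sqrt{a/K}\norm{c_0},\ \max_{j\in T}\norm{c_j}\}$, and call
\[
\Pi=\tnorm\eta+\max_j|f_j|/\sqrt m+\norm\chi/K
\]
the \emph{size} of the perturbation.

\begin{lemma}\label{lem:stable}
Let $\Delta$ denote the difference between a perturbed solution of size $\Pi$ and the exact solution. Then
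\[
\norm{\Delta\lambda}+\tnorm{\Delta c}+\sqrt m\max_{j\in T}|\Delta b_j|+\sqrt a\,|\Delta b_0|\lesssim\Pi .
\]
The same holds if one index of $B$ or two neurons of $T$ are deleted from the program, and if $G$ is replaced by any Gram matrix within $\frac14$ of $I$.
\end{lemma}

\begin{proof}
We have $\Delta z_j=G\Delta c_j+\Delta b_j\bone+\eta_j$. This vanishes on $Q_j$ for $j\in T$, and on $T$ for $j=0$. Hence
\begin{equation}\label{eq:bias}
\sqrt m|\Delta b_j|\lesssim\norm{\Delta c_j}+\norm{\eta_j}\quad(j\in T),\qquad\sqrt K|\Delta b_0|\lesssim\norm{\Delta c_0}+\norm{\eta_0}.
\end{equation}
Expand $\inner{\Delta c_j,\Delta z_j}=\inner{\Delta c_j,G\Delta c_j}+\Delta b_j(\Delta b_j+f_j)+\inner{\Delta c_j,\eta_j}$. Using \eqref{eq:bias} and $a\asymp K^2/m$,
\begin{equation}\label{eq:coercive}
\begin{aligned}
\inner{\Delta c_j,\Delta z_j}&\ge\tfrac12\norm{\Delta c_j}^2-O(\Pi^2)\quad(j\in T),\\
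a\inner{\Delta c_0,\Delta z_0}&\ge\tfrac a2\norm{\Delta c_0}^2-O(K\Pi^2).
\end{aligned}
\end{equation}
For $i\in T$ or $i\in Q_j$, the product $\Delta c_{ij}\Delta z_{ij}$ is zero. On the other coordinates, $(ac_{i0},(c_{ij})_j)$ is $\lambda_i$ times a supergradient of $M_i$. Concavity and complementary slackness therefore give
\[
a\inner{\Delta c_0,\Delta z_0}+\sum_{j\in T}\inner{\Delta c_j,\Delta z_j}\le\sum_{i\in B}\Delta\lambda_i\Delta M_i\le\inner{\Delta\lambda,\chi}\le K\Pi\norm{\Delta\lambda}.
\]
Thus $a\norm{\Delta c_0}^2+\sum_{j\in T}\norm{\Delta c_j}^2\lesssim K\Pi(\Pi+\norm{\Delta\lambda})$. The left side is $\Omega(K)\norm{\Delta\lambda}^2$, because $|\Delta c_{ij}|=|\Delta\lambda_i|$ for $i\in L_j$. This bounds $\norm{\Delta\lambda}$ and $\sqrt{a/K}\norm{\Delta c_0}$ by $O(\Pi)$.

Now fix $j\in T$. By \eqref{eq:coef} and monotonicity of $\partial\sigma$, we have $\Delta c_{ij}\Delta z_{ij}\le|\Delta\lambda_i||\Delta z_{ij}|$ for $i\in B$. By \eqref{eq:bias}, $\norm{\Delta z_j}\lesssim\norm{\Delta c_j}+\Pi$. So \eqref{eq:coercive} gives $\norm{\Delta c_j}\lesssim\Pi$, and \eqref{eq:bias} bounds the biases. The argument is the same for the modified programs.
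\end{proof}

\subsection{An approximate solution}

Let $\lambda_i^\circ=s\ell_\pm$ for $i\in B_\pm$. For $j\in T$, let $b_j^\circ=-ts$ and $c_{jj}^\circ=z_{jj}^\circ=1$. For $i\in B$, let
\[
c_{ij}^\circ=\begin{cases}s\,\psi_-(\xi_{ij},Y_i)&i\in B_-,\\-s\,\psi_+(\xi_{ij})&i\in B_+,\end{cases}\qquad z_{ij}^\circ=s\xi_{ij}+c_{ij}^\circ .
\]
For $k\in T\setminus\{j\}$, let $c_{kj}^\circ=0$ and choose $z_{kj}^\circ$ so that $\eta_{kj}=0$. For neuron $0$, let $b_0^\circ=\beta/a\asymp\alpha$, let $c_{i0}^\circ=y_i\lambda_i^\circ$ on $B$ and $c_{k0}^\circ=-b_0^\circ$ on $T$, and let $z_0^\circ=c_0^\circ+b_0^\circ\bone$. Choose $\chi$ so that all inequality constraints are tight. This is a perturbed solution, and its size is $o(\sqrt\alpha)$ for the following reasons.
\begin{itemize}[leftmargin=*]
\item For $j\in T$ we have $\norm{c^\circ_{j,B}}\lesssim\sqrt\alpha$. On $B$, $\eta_j$ equals $X(u_j-x_j)-Ec_{j,B}^\circ$, and $\eta_{jj}=O(s+\alpha)$. So $\norm{\eta_j}=o(\sqrt\alpha)$ by (E1) and (E2). Also $\eta_0=-Ec_0^\circ$, and $\sqrt{a/K}\norm{c_0^\circ}\lesssim\sqrt\alpha$.
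\item We have $f_j=o(ms)$ for $j\in T$ by (E3) and Lemma~\ref{lem:const}, and $f_0=o(ms)$ by the choice of $a$.
\item We have $\chi_i=o(1)$ by (E3), \eqref{eq:mf} and $as=o(1)$.
\end{itemize}
From now on $(c,b,z,\lambda)$ is the exact solution. By Lemma~\ref{lem:stable},
\begin{equation}\label{eq:close}
\norm{\lambda-\lambda^\circ}+\tnorm{c-c^\circ}=o(\sqrt\alpha),\qquad b_j=-ts+o(s)\ \ (j\in T),\qquad ab_0=\beta+o(1).
\end{equation}
In particular, $c_{jj}=1+o(1)$ and $\norm{w_j-u_j}\lesssim\sqrt\alpha+\tau\sqrt{K/d}=o(1/\tau)$ for $j\in T$, while $a\norm{w_0}\lesssim\sqrt K$.

\subsection{Verifying the activation pattern}

Write $h_{ij}=z_{ij}-c_{ij}=b_j+(Ec_j)_i$.

\begin{lemma}\label{lem:bulk}
W.h.p., for all $i\in B$ and $j\in T$, we have $\lambda_i=\lambda_i^\circ+o(s)$, $h_{ij}=s\xi_{ij}+o(s)$ and $az_{i0}=\beta+o(1)$.
\end{lemma}

\begin{proof}
Fix $i$ and let $\Lambda=\max_{j\in T\cup\{0\}}|c_{ij}|\ge\lambda_i$. Let $\hat c,\hat w$ solve the program with index $i$ deleted, so that they are independent of $x_i$. Deleting the $i$-th coordinates of the exact solution gives a perturbed solution of that program, with $\eta_j=c_{ij}E_{\cdot i}$, $f_j=-c_{ij}$ and $\chi=0$. Its size is $O(\sqrt\alpha\Lambda)$. By Lemma~\ref{lem:stable}, $\tnorm{c_{[m]\setminus\{i\}}-\hat c}\lesssim\sqrt\alpha\Lambda$. Hence
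\[
h_{ij}=b_j+\inner{x_i,\hat w_j}+O(\alpha\Lambda)\ \ (j\in T),\qquad ah_{i0}=ab_0+a\inner{x_i,\hat w_0}+O(\sqrt{aK}\alpha\Lambda).
\]
By independence, w.h.p.\ $|\inner{x_i,\hat w_j-u_j}|\le\tau s\norm{\hat w_j-u_j}$ and $|\inner{x_i,\hat w_0}|\le\tau s\norm{\hat w_0}$. Moreover, $\norm{\hat w_j-w_j}\lesssim\Lambda$ and $a\norm{\hat w_0-w_0}\lesssim\sqrt{aK}\Lambda$. With \eqref{eq:close} and $a=o(K)$, we get
\begin{equation}\label{eq:fields}
h_{ij}=s\xi_{ij}+o(s+\Lambda),\qquad az_{i0}=\beta+o(1+\Lambda/s).
\end{equation}
By \eqref{eq:coef}, $\tsig_{ij}(z_{ij})=\tsig_{ij}(h_{ij}-y_i\lambda_i)$ for all $j\in T$. Therefore $M_i=F_i(\lambda_i)+o(1+\Lambda/s)$, where
\[
F_i(\lambda)=y_i\Big(\beta-\sum_{j\in T}\tsig_{ij}(s\xi_{ij}-y_i\lambda)\Big).
\]
The function $F_i$ increases with slope $\Omega(1/s)$, and $F_i(\lambda_i^\circ)=1+o(1)$. We always have $M_i\ge1$, and $M_i=1$ if $\lambda_i>\lambda_i^\circ$. Hence $\lambda_i=\lambda_i^\circ+o(s+\Lambda)$.

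Finally, $|c_{ij}|\le\lambda_i$ unless $i\in Q_j$, in which case $|c_{ij}|=|h_{ij}|=O(s)+o(\Lambda)$. Thus $\Lambda=O(s)+o(\Lambda)$, so $\Lambda=O(s)$. Substituting into \eqref{eq:fields} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:anchor}
W.h.p., $c_{k0}=-(1+o(1))b_0^\circ$ and $z_{kj}<0$ for all distinct $j,k\in T$.
\end{lemma}

\begin{proof}
Since $z_{k0}=0$, we have $c_{k0}=-b_0-(Ec_0)_k$. The vector $c_0^\circ$ depends only on the labels, so w.h.p.\ $|(Ec_0^\circ)_k|\lesssim\tau s\alpha\sqrt K=o(\alpha)$. By (E1) and \eqref{eq:close},
\[
|(E(c_0-c_0^\circ))_k|\le\sqrt{K/d}\cdot o(\alpha\sqrt K)+\sqrt\alpha\cdot o(\sqrt\alpha)=o(\alpha).
\]
This proves the first claim.

For the second, let $\bar w_j=\sum_{i\in B}c_{ij}x_i$ and $\Gamma=\alpha/\sqrt K$. The upper bound on $d$ gives
\begin{equation}\label{eq:gamma}
\Gamma/s\asymp m/d^{3/4}\ge m^{3\zeta/4}.
\end{equation}
By (E1), (E3) and \eqref{eq:close}, $\inner{\bar w_j,\bar u}=-(c_*+o(1))\alpha$ and $|\inner{\bar w_j,u_j}|\lesssim\alpha$. So the average of $\inner{\bar w_j,u_k}$ over $k\in T\setminus\{j\}$ is $-\Gamma_j$, with $\Gamma_j=(c_*+o(1))\Gamma$. We show that every term is close to this average.

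Fix distinct $k,k'\in T$. Let $v=(u_k-u_{k'})/\sqrt2$ and $g=Xv$. By (E1) and (E2),
\[
\norm g\lesssim1,\qquad\norm{g_B}\lesssim\sqrt\alpha,\qquad\norm{g_T}_1\lesssim\tau,\qquad|g_i|\le2\tau s\ \ (i\ne k,k').
\]
Consider the program with neurons $k,k'$ deleted and with $x_i$ replaced by $x_i-g_iv$ for every $i\in B$. It keeps the sets $L_j,Q_j$ of the other neurons and all the constraints on neuron $0$. Its Gram matrix is $\hat G=G-gg^\top+g_Tg_T^\top$, which is within $O(\sqrt\alpha)$ of $I$. Let $\hat c$ be its solution. Below, $j$ ranges over its neurons, including $0$.

Given the anchors, reflecting any $x_i$ with $i\in B$ in the hyperplane $v^\perp$ preserves the distribution of the sample. It also leaves this program unchanged, since $v$ is orthogonal to $\bar u$ and to $u_l$ for $l\ne k,k'$. So, given the program and the values $|g_i|$, the signs of $(g_i)_{i\in B}$ are independent and uniform. By Hoeffding's inequality, w.h.p.\ $|\inner{g_B,\hat c_j}|\le2\tau^2s\norm{\hat c_{j,B}}$.

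The exact solution of \eqref{eq:qp}, without neurons $k,k'$, is a perturbed solution of this program, with $f=0$ and
\[
\eta_j=(G-\hat G)c_j=\inner{g_B,c_j}\,g+\inner{g_T,c_j}\,g_B,\qquad\norm\chi\le\norm{z_{k,B}}+\norm{z_{k',B}}\lesssim\sqrt\alpha .
\]
We have $|\inner{g_T,c_j}|\lesssim\tau s$ for $j\ne0$, and $|\inner{g_T,c_0}|\lesssim\tau\alpha$ by the first claim. Let $\Theta=\max_j|\inner{g_B,c_j}|$. Since $\sqrt{a/K}\cdot\tau\alpha\cdot\sqrt\alpha\asymp\tau\Gamma$, the size of the perturbation is $\Pi\lesssim\Theta+\tau\Gamma$. Lemma~\ref{lem:stable} gives $\norm{c_{j,B}-\hat c_{j,B}}\lesssim\Pi$; for $j=0$ this is the bound on $\norm{\Delta\lambda}$. Therefore
\[
\Theta\lesssim\tau^2s(\sqrt\alpha+\Pi)+\sqrt\alpha\,\Pi .
\]
Absorbing the $o(\Theta)$ term yields $\Theta\lesssim\tau^2\sqrt\alpha\,\Gamma=o(\Gamma/\tau)$.

As $\inner{\bar w_j,v}=\inner{g_B,c_j}$, a union bound over $k,k'$ shows that $\inner{\bar w_j,u_l}=-\Gamma_j+o(\Gamma/\tau)$ for all distinct $j,l\in T$. Now let $k\ne j$ and expand $x_k=\sum_l\inner{u_l,x_k}u_l$. By (E2), the coefficients sum to $1+o(1)$, their absolute values sum to $O(\tau)$, and the term $l=j$ contributes $O(\alpha\tau s)=o(\Gamma)$ to $\inner{\bar w_j,x_k}$. Hence
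\[
z_{kj}=b_j+c_{jj}\inner{x_j,x_k}+\inner{\bar w_j,x_k}=O(\tau s)-(c_*+o(1))\Gamma ,
\]
which is negative by \eqref{eq:gamma}.
\end{proof}

\subsection{Conclusion}

Take $a$ copies of $(w_0,b_0)$ with output weight $+1$, and the $K$ neurons $(w_j,b_j)_{j\in T}$ with output weight $-1$. This is possible because $a\le K\le C\sqrt d$. Set all other neurons to zero; they satisfy \eqref{eq:kkt} with $\sigma'_{ij}=0$. For $k\in T$, set $\lambda_k=c_{kk}=1+o(1)$.

By Lemma~\ref{lem:bulk}, the following hold for $i\in B$ and $j\in T$:
\begin{itemize}[nosep]
\item $z_{i0}>0$, and $z_{ij}>0$ if $i\in L_j$;
\item $z_{ij}=0$ and $c_{ij}=-h_{ij}\in(0,\lambda_i)$ if $i\in Q_j$;
\item $z_{ij}<0$ and $c_{ij}=0$ if $i\in B_-\setminus(L_j\cup Q_j)$.
\end{itemize}
For $k\in T$, we have $z_{kk}=1$ and $z_{k0}=0$. By Lemma~\ref{lem:anchor}, $c_{k0}\in(-\lambda_k,0)$, and $z_{kj}<0$ for $j\in T\setminus\{k\}$. Together with \eqref{eq:coef}, this shows that each coefficient has the form $c_{ij}=v_jy_i\lambda_i\sigma'_{ij}$ required by \eqref{eq:kkt}. It also shows that $y_iN_\theta(x_i)=M_i$ for $i\in B$, and $N_\theta(x_k)=-1$ for $k\in T$. Thus $\theta$ is a KKT point.

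Finally, let $x$ be a test point. By \eqref{eq:close} and Lemma~\ref{lem:facts}(i), w.h.p.\ over $x$ we have $a\inner{w_0,x}=o(1)$ and $\inner{w_j-u_j,x}=o(s)$ for all $j\in T$. Arguing as for (E3),
\[
N_\theta(x)=\beta-s\sum_{j\in T}\sigma\big(\sqrt d\inner{u_j,x}-t\big)+o(1)=\beta-\nu\E\sigma(\xi)+o(1).
\]
This is negative by \eqref{eq:mf}. Hence $\Lcl(N_\theta)\ge1-1/m$ for large $m$.\qed

\end{document}
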